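\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wt}{\widetilde}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

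\begin{document}

\title[Partial linear statistics under finite variance]{Partial linear eigenvalue statistics for iid matrices with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_n$ be an $n\times n$ matrix with iid entries of mean zero and variance one, and sum a test function $f$ over $K_n$ uniformly chosen eigenvalues of $X_n/\sqrt n$. O'Rourke and Williams proved a central limit theorem for this sum when the entries have all moments, $K_n\to\infty$ and $K_n=O(n^{1/4-\eps})$. We prove it whenever $K_n\to\infty$ and $\limsup K_n/n<1$, with no further assumption on the entries. The function $f$ must be Lipschitz near the closed unit disk and grow at most quadratically; growth of order $p$ is allowed if the $p$th moment is finite. For the sum over the other $n-K_n$ eigenvalues, with $\min\{K_n,n-K_n\}\to\infty$, we give a necessary and sufficient condition for the same limit. It always holds if $\liminf K_n/n>0$.

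The main step is to show that, for the same matrices and test functions, the centered sum over all eigenvalues is $o(\sqrt n)$ in $L^1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_n$ be an $n\times n$ matrix whose entries are independent copies of a complex random variable with mean zero and variance one. Write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $X_n/\sqrt n$, listed with multiplicity in any measurable order. By the circular law, in the final form due to Tao and Vu \cite{TVESD}, the measure $\frac1n\sum_i\delta_{\lambda_i}$ almost surely converges weakly to the uniform distribution on the unit disk. The fluctuations in this law are described by
\[
S_n[f]:=\sum_{i=1}^nf(\lambda_i)-\E\sum_{i=1}^nf(\lambda_i).
\]
Under additional moment assumptions, $S_n[f]$ has a Gaussian limit for sufficiently regular $f$; see \cite{RS,RV,CES,CES2}.

This paper concerns the partial statistics
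\[
S_n[f;I]:=\sum_{i\in I}f(\lambda_i)-\E\sum_{i\in I}f(\lambda_i),
\]
where $I$ is a uniformly random set $I_n$ of $K_n$ indices, or its complement $I_n^c$. For Wigner and sample covariance matrices, O'Rourke and Soshnikov \cite{OS} treated both fixed $K_n$ and the range $\min\{K_n,n-K_n\}\to\infty$. The non-Hermitian problem was taken up by O'Rourke and Williams \cite{OW}. They assumed that the entries have moments of all orders and that $K_n=O(n^{1/4-\eps})$, and they expected the second restriction to be unnecessary. We remove both restrictions and keep their class of test functions.

\subsection{The model and notation}

\begin{assumption}\label{as}
The entries of $X_n=(x_{ji})_{j,i\le n}$ are independent copies of a complex random variable $\xi$, not depending on $n$, with $\E\xi=0$ and $\E|\xi|^2=1$.
\end{assumption}

Real and discrete distributions are included, and $\E\xi^2$ is arbitrary.

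\begin{definition}[Admissible test functions]
A Borel function $f:\C\to\C$ is \emph{admissible} if it is Lipschitz in a neighborhood of the closed unit disk and $|f(z)|\le C(1+|z|^p)$ for some $C$ and some $p\ge2$ with $\E|\xi|^p<\infty$.
\end{definition}

Quadratic growth is always allowed. If $\xi$ has all moments, this is the class used in \cite{OW}.

We write $[n]=\{1,\dots,n\}$ and $D_r=\{z:|z|\le r\}$. The notation $a\ll b$ or $a=O(b)$ means $|a|\le Cb$ with $C$ independent of $n$, which is always taken large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The $e_j$ are the coordinate column vectors. We write $\E[Z;\cE]$ for $\E[Z\one_\cE]$. The variables $\zeta,\zeta_1,\zeta_2,\dots$ are independent and uniform on $D_1$. Finally, $\cN_f$ is the centered complex Gaussian variable whose real and imaginary parts have the same covariance matrix as $(\Re f(\zeta),\Im f(\zeta))$.

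\subsection{Partial linear eigenvalue statistics}

In the results below, $X_n$ satisfies Assumption \ref{as}, and $I_n$ is independent of $X_n$ and uniform among the subsets of $[n]$ of size $K_n$.

\begin{theorem}[A growing number of eigenvalues]\label{thm:grow}
Let $f$ be admissible. Suppose that $\min\{K_n,n-K_n\}\to\infty$, and put $v_n=K_n(n-K_n)/n$.
\begin{enumerate}
\item[(i)] If $\limsup K_n/n<1$, then $S_n[f;I_n]/\sqrt{v_n}\to\cN_f$ in distribution.
\item[(ii)] If $\liminf K_n/n>0$, then $S_n[f;I_n^c]/\sqrt{v_n}\to\cN_f$ in distribution.
\item[(iii)] In general, $S_n[f;I_n^c]/\sqrt{v_n}\to\cN_f$ in distribution if and only if $S_n[f]/\sqrt{K_n}\to0$ in probability.
\end{enumerate}
\end{theorem}

If $K_n=o(n)$, then $v_n\sim K_n$, so this contains the theorem of \cite{OW} for growing $K_n$. The condition in (iii) is a hypothesis in \cite{OW}, and (iii) shows that it is necessary. The theorem of \cite{OW} for fixed $K_n$ also extends to finite variance.

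\begin{theorem}[A fixed number of eigenvalues]\label{thm:fixed}
Let $f$ be admissible and let $K_n=K$ be fixed. Then $S_n[f;I_n]$ converges in distribution to $Z:=\sum_{k=1}^K(f(\zeta_k)-\E f(\zeta))$. If also $S_n[f]\to\mathcal S$ in distribution, then $S_n[f;I_n^c]\to\mathcal S-Z$ in distribution, with $\mathcal S$ and $Z$ independent.
\end{theorem}

Sample sizes proportional to $n$ can also be treated simultaneously.

\begin{corollary}\label{cor}
Let $f$ be admissible, real-valued and nonconstant on $D_1$. Let $\pi_n$ be a uniform permutation of $[n]$, independent of $X_n$. Then the process
\[
\big(n\var f(\zeta)\big)^{-1/2}\,S_n\big[f;\{\pi_n(i):i\le ns\}\big],\qquad 0\le s\le1,
\]
converges in distribution in the Skorokhod space to a standard Brownian bridge.
\end{corollary}

\subsection{A bound for the full linear statistic}

Given $X_n$, a partial statistic is a sum sampled without replacement, so the classical theorem of Erd\H os--R\'enyi and H\'ajek \cite{ER,Ha} applies to it. That theorem centers the sum at its conditional mean, which differs from the true mean by $(K_n/n)S_n[f]$. For $K_n$ of order $n$ we must therefore show that $S_n[f]$ is negligible on the scale $\sqrt n$. This is the main work of the paper.

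\begin{theorem}\label{thm:full}
If $X_n$ satisfies Assumption \ref{as} and $f$ is admissible, then
\[
\E|S_n[f]|=o(\sqrt n).
\]
\end{theorem}

We compare this with the closest earlier estimates. When $\xi$ has all moments, Jalowy's Wasserstein bound \cite{Ja} gives fluctuations of order at most $n^{1/2+\eps}$ for Lipschitz $f$. Combined with the sampling argument, it would reach $K_n\le n^{1-\eps}$. The central limit theorems of Cipolloni, Erd\H os and Schr\"oder \cite{CES,CES2} give fluctuations of order one, assuming all moments and $f\in H^{2+\delta}$. Cipolloni, Erd\H os and Kolupaiev \cite{CEK,CEK2} proved hyperuniformity, and then the perimeter law, for eigenvalue counts in bulk domains. Those test functions are rougher than ours, but all moments are again assumed. Under a second moment and an anti-concentration condition, Han and Song \cite{HS} approximate the logarithm of the characteristic polynomial by means of its second moment, with error $o(n)$.

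Theorem \ref{thm:full} gives no rate, and we do not expect a polynomial one under Assumption \ref{as}. Indeed, for Wigner matrices with tail exponent $\alpha\in(2,4)$, the fluctuations have order $n^{1-\alpha/4}$ \cite{BM}.

\subsection{Overview and outline}

Section \ref{sec:full} proves Theorem \ref{thm:full}. We attach to each entry a random label, given which the entry has \emph{constant} variance and an integrable fourth central moment. We then reveal the rows in random order and follow the conditional second moment of the characteristic polynomial. The contribution of the labels is controlled by the Efron--Stein inequality. The contribution of the rows is split into dyadic blocks. A block that starts with $m$ hidden rows contributes $O(\sqrt n\,m^{-c})$, and any fixed number of final rows contributes $o(\sqrt n)$.

Several ingredients have precedents. The comparison of a determinant with its second moment is the basis of \cite{HS}. Revealing rows one at a time is Girko's method of perpendiculars; see \cite{NV}. Orthogonality of the coefficients of the characteristic polynomial is used as in \cite{BCG}, and was combined with Jensen's formula to count outliers in \cite{MR}. Smoothing Lipschitz functions at the scale of the eigenvalue spacing is in the spirit of \cite{Ja}.

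Section \ref{sec:partial} deduces the results on partial statistics. The appendix contains a small ball estimate.

\section{Proof of Theorem \ref{thm:full}}\label{sec:full}

\subsection{Two reductions}

\begin{lemma}\label{lem:tail}
If $p\ge2$, $\E|\xi|^p<\infty$ and $r>1$, then $\E\sum_i|\lambda_i|^p\one_{\{|\lambda_i|\ge r\}}\ll1$.
\end{lemma}

\begin{proof}
If $\E[Z'\mid Z]=0$, then $\|Z+Z'\|_{L^p}^2\le\|Z\|_{L^p}^2+(p-1)\|Z'\|_{L^p}^2$. This standard inequality follows by differentiating $\|Z+sZ'\|_{L^p}^2$ twice in $s$. The polynomial $\mathcal D(u)=\det(I-uX_n/\sqrt n)$ is affine in each entry. The squared moduli of its coefficients of degree $k$ in the entries sum to at most $|u|^{2k}$. Applying the inequality one entry at a time gives
\[
\|\mathcal D(u)\|_{L^p}^2\le\sum_{k\ge0}(c_p|u|)^{2k},\qquad c_p:=\sqrt{p-1}\,\|\xi\|_{L^p}.
\]
By Jensen's formula and Jensen's inequality,
\[
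\sum_i(|\lambda_i/s|^p-1)_+\le\prod_i\max\{1,|\lambda_i/s|\}^p\le\frac1{2\pi}\int_0^{2\pi}|\mathcal D(e^{\sqrt{-1}\theta}/s)|^p\,d\theta.
\]
Taking $c_p<s<r$ proves the lemma for $r>c_p$. As $c_2=1$, the case $p=2$ bounds the expected number of eigenvalues with $|\lambda_i|\ge r$ for every $r>1$. This covers the remaining range.
\end{proof}

An admissible $f$ can be written as $f_0+f_1$, where $f_0$ is Lipschitz and supported in $D_2$, and $f_1$ vanishes near $D_1$. By Lemma \ref{lem:tail},
\begin{equation}\label{eq:f1}
\E\sum_i|f_1(\lambda_i)|\ll1.
\end{equation}
It therefore suffices to prove Theorem \ref{thm:full} for real Lipschitz $f$ supported in $D_2$.

\begin{lemma}\label{lem:split}
For every $\beta_0>0$ there are $\sigma\in(0,1]$, a constant $C$ and a random label $\ell$, coupled to $\xi$, such that $b:=\E[\xi/\sigma\mid\ell]$ and $y:=\xi/\sigma-b$ satisfy
\[
\beta:=\E|b|^2=\sigma^{-2}-1\le\beta_0,\qquad\E[|y|^2\mid\ell]=1,\qquad\E[|y|^4\mid\ell]\le C(1+|b|^2).
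\]
Moreover, one value $\circ$ of the label has probability at least $3/4$, and $|y|\le C$ when $\ell=\circ$.
\end{lemma}

\begin{proof}
Let $\mu_\circ$ be the law of $\xi$ given $|\xi|\le r$, with mean $c$ and variance $\sigma^2$. As $r\to\infty$, we have $c\to0$ and $\sigma\to1$. Fix a large $r$. For $|x|>r$ put
\[
\alpha_x=\sigma^2/|x-c|^2\le1/2,\qquad\mu_x=(1-\alpha_x)\delta_x+\alpha_x\mu_\circ.
\]
Let $\P(\ell\in dx)=\P(\xi\in dx)/(1-\alpha_x)$ on $\{|x|>r\}$, and give the remaining mass to $\circ$. The mixture $\E\mu_\ell$ agrees with the law of $\xi$ outside $D_r$ and is a multiple of $\mu_\circ$ on $D_r$. Hence it is the law of $\xi$, and we let $\mu_\ell$ be the conditional law of $\xi$ given $\ell$.

The variance of $\mu_x$ is $\alpha_x\sigma^2+\alpha_x(1-\alpha_x)|x-c|^2=\sigma^2$. Its mean has modulus comparable to $|x|$, and its fourth central moment is $O(|x|^2)$. The formula for $\beta$ is the law of total variance.
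\end{proof}

Take $\beta_0$ smaller than a suitable absolute constant, and label the entries independently. We work with
\[
X:=X_n/\sigma=B+Y,\qquad B=(b_{ji}),\quad Y=(y_{ji}),
\]
and with $f_\sigma(z):=f(\sigma z)$, which is supported in $D_3$. Throughout, $z\in D_5$ and $w=\sqrt n\,z$. The operators $\nabla,\Delta$ act on $z$, while $\partial=\partial_w$ and $\bar\partial=\partial_{\bar w}$. We ignore the countably many $z$ for which $\det(X-w)$ vanishes with positive probability.

\subsection{Conditional second moments}

Delete the indices of $[n]$ one at a time, in an independent uniformly random order. This gives sets $[n]=U_n\supset\dots\supset U_0=\emptyset$. Let $\cF_m$ be generated by all labels, the sets $U_n,\dots,U_m$, and the rows of $X$ outside $U_m$. Thus $\cF_m$ grows as $m$ decreases. Define
\[
M_m(z):=\E\big[|\det(X-w)|^2\mid\cF_m\big].
\]
Then $M_n$ depends only on the labels, and
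\begin{equation}\label{eq:girko}
\sum_if(\lambda_i)=\frac1{4\pi}\int f_\sigma\,\Delta\log M_0=-\frac1{4\pi}\int\nabla f_\sigma\cdot\nabla\log M_0\,d^2z.
\end{equation}

Fix $m\ge1$ and write $U=U_m$ and $M=M_m$. Let $J$ be the coordinate projection onto $U$. The matrix $H:=X-JY-w$ is $\cF_m$-measurable. For $S\subset U$, let $\Gr(S)$ be the Gram determinant of the rows of $H$ outside $S$. Expand $\det(H+JY)$ in minors of $Y$. Distinct square-free monomials in the hidden $y_{ji}$ are conditionally orthonormal, so the Cauchy--Binet formula gives
\begin{equation}\label{eq:M}
M=\sum_{S\subset U}|S|!\,\Gr(S)=\int_0^\infty e^{-t}F(t)\,dt,
\end{equation}
where
\[
F(t):=\det(HH^*+tJ)=\sum_{S\subset U}t^{|S|}\Gr(S).
\]
Both $M$ and $F(t)$ are sums of squared moduli of polynomials in $w$, asymptotic to $|w|^{2n}$. Their logarithms are therefore subharmonic, with Laplacians of total mass $4\pi n$.

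For $t>0$ put
\begin{gather*}
\Gamma=(HH^*+tJ)^{-1},\qquad G=H^*\Gamma,\qquad P=I-H^*\Gamma H,\\
\phi=\tr J\Gamma=\partial_tF/F,\qquad\rho=\tr P\Gamma.
\end{gather*}
Direct computation gives $0\le P\le I$, $\|J\Gamma J\|\le1/t$, $\tr P=t\phi\le m$, and
\begin{gather}
G^*G+t\Gamma J\Gamma=\Gamma,\qquad P^2+tGJG^*=P,\label{eq:ward}\\
\partial\Gamma=\Gamma G,\quad\partial G=G^2,\quad\bar\partial G=-P\Gamma,\quad\partial P=GP,\quad\partial\log F=-\tr G,\label{eq:dw}\\
\partial_t\Gamma=-\Gamma J\Gamma,\qquad\partial_tG=-GJ\Gamma,\qquad\partial_tP=GJG^*.\label{eq:dt}
\end{gather}
In particular $\rho=\partial\bar\partial\log F$, so $\int\rho\,d^2z\le\pi$ for each fixed $t$. By \eqref{eq:ward} we have $t\|\Gamma^{1/2}GJ\|_2^2\le\rho$. Also $|(\Gamma G)_{jj}|^2\le\Gamma_{jj}\|\Gamma^{1/2}Ge_j\|^2$. Together with \eqref{eq:ward} and \eqref{eq:dw}, these give
\begin{equation}\label{eq:curv}
\max\Big\{\|\partial P\|_2^2,\ t\|(\partial G)J\|_2^2,\ t\|(\bar\partial G)J\|_2^2,\ t^2\sum_{j\in U}|\partial\Gamma_{jj}|^2\Big\}\le\rho.
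\end{equation}

Let $\nu(t)=e^{-t}F(t)/M$. We write $\nu$ also for the probability measure with this density, and $\langle\cdot\rangle$ for its mean. Its mode is $t_m:=\inf\{t>0:\phi(t)\le1\}\le m$.

\begin{lemma}\label{lem:nu}
The function $t\phi(t)$ is nondecreasing, $\langle\phi\rangle\le1$, and
\begin{equation}\label{eq:mode}
|t-t_m|\le m\Big|\frac1{\phi(t)}-1\Big|,\qquad|\phi(t)-1|\ge\frac{|t-t_m|}{m+|t-t_m|}.
\end{equation}
Moreover, $\nu\{|t-t_m|\ge x\sqrt m\}\ll e^{-x/2}$ for $x\ge0$.
\end{lemma}

\begin{proof}
At a root of $F$ there is $v\ne0$ with $\|H^*v\|^2+t\|Jv\|^2=0$. As $F\not\equiv0$, the roots are real and nonpositive. Thus $\phi=\sum_{k=1}^m(t+s_k)^{-1}$ with $s_k\ge0$, which proves the first claim. The second follows by integration by parts. The Cauchy--Schwarz inequality gives $\partial_t(1/\phi)\ge1/m$, and hence \eqref{eq:mode}. Finally, $\partial_t\log\nu=\phi-1$. So at distance more than $\sqrt m$ from $t_m$, the density decays at exponential rate at least $1/(2\sqrt m)$.
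\end{proof}

For $j\in U$, replace row $j$ of $X-w$ by a fixed row vector $v$. The conditional second moment of the resulting determinant is a quadratic form $q_j(v)=vQ_jv^*$ with $Q_j\ge0$. The matrix $Q_j$ does not depend on the entries or labels of row $j$. Writing $H_j$ for row $j$ of $H$, we have
\begin{equation}\label{eq:row}
M=q_j(H_j)+\tr Q_j.
\end{equation}
Put
\[
a_j=Q_jH_j^*/M,\qquad\theta_j=\|Q_j\|/M,\qquad r_j=\tr Q_j/\|Q_j\|.
\]
By \eqref{eq:row}, $\|a_j\|^2\le\theta_j\le1/r_j$.

\begin{lemma}\label{lem:Q}
We have
\[
Q_j/M=\langle\Gamma_{jj}P+Ge_je_j^*G^*\rangle,\qquad a_j=\langle Ge_j\rangle,\qquad\sum_{j\in U}\theta_j\le1.
\]
If $t_m\ge2\sqrt m$, then $r_j\ge t_m/4$ for all $j\in U$.
\end{lemma}

\begin{proof}
Define $F_j$ and $P_j$ like $F$ and $P$, with row $j$ of $H$ deleted. Schur's formula gives $F_j=F\Gamma_{jj}$ and $P_j=P+Ge_je_j^*G^*/\Gamma_{jj}$. Applied to \eqref{eq:M} for the set $U\setminus\{j\}$, it also gives $Q_j=\int e^{-t}F_jP_j\,dt$. This is the first formula. The second follows from $PH_j^*=tGe_j$ and $e_j^*G^*H_j^*=1-t\Gamma_{jj}$. Since $P_j\le I$, we have $\|Q_j\|\le\int e^{-t}F_j\,dt=M\langle\Gamma_{jj}\rangle$. Thus $\sum_j\theta_j\le\langle\phi\rangle\le1$.

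Next, $q_j(H_j)=\int e^{-t}(F-tF_j)\,dt$, so
\begin{equation}\label{eq:trQ}
\tr Q_j=\int_0^\infty te^{-t}F_j(t)\,dt.
\end{equation}
Hence $r_j$ is at least the mean of the density proportional to $e^{-t}F_j$. This density is log-concave, because $F_j$ has only nonpositive real roots. If $t_m\ge2\sqrt m$, then at $t=t_m/2$ we get from \eqref{eq:dt} and \eqref{eq:mode}
\[
\partial_t\log F_j\ge\phi-1/t\ge1+t_m/(2m)-2/t_m\ge1.
\]
The density thus increases on $[0,t_m/2]$, and its mean is at least $t_m/4$.
\end{proof}

\subsection{The contribution of the labels}\label{sec:labels}

In this subsection $m=n$, so $J=I$ and $H=B-w$. We put $W=\log M_n$. \emph{All implied constants in this subsection are absolute.}

We use the Efron--Stein inequality \cite{BLM} in the following form. Suppose that adding $v$ to $b_{ji}$ changes a square integrable function $\Phi(B)$ by at most $|v|c_{ji}(B)$. Then
\begin{equation}\label{eq:ES}
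\var\Phi\le4\beta\,\E\sum_{i,j}c_{ji}(B)^2.
\end{equation}
Indeed, by symmetry one may restrict to the event $|b_{ji}|\le|b'_{ji}|$, where $b'_{ji}$ is the resampled entry. There $|v|\le2|b'_{ji}|$, and $b'_{ji}$ is independent of $B$.

\begin{lemma}\label{lem:var}
We have $\var W(z)\ll\beta n$. For $t\ge1$,
\[
\var(\tr G)+t\var\phi+t^2\var(\tr G\Gamma)\ll\beta(1+\E\phi^2).
\]
\end{lemma}

\begin{proof}
Let $a_{ij}=(a_j)_i$ and $d_{ij}=(Q_j)_{ii}/M\ge|a_{ij}|^2$. By \eqref{eq:row}, adding $v$ to $b_{ji}$ multiplies $M$ by $1+2\Re(va_{ij})+|v|^2d_{ij}$. This factor lies between $\max\{d_{ij},|1+va_{ij}|^2\}$ and $(1+|v|\sqrt{d_{ij}})^2$. Considering $|va_{ij}|\le1/2$ and $|va_{ij}|>1/2$ separately, we see that its squared logarithm is
\[
\ll|v|^2\big(d_{ij}+|a_{ij}|^2\log^2|a_{ij}|\big)\ll|v|^2(d_{ij}+|a_{ij}|).
\]
Since $\sum d_{ij}\le n$ and $\sum|a_{ij}|^2\le1$, the first claim follows from \eqref{eq:ES}.

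For the second claim, consider the resolvent
\[
\cG=\begin{pmatrix}-\sqrt{-t}&H\\H^*&-\sqrt{-t}\end{pmatrix}^{-1}
=\begin{pmatrix}\sqrt{-t}\,\Gamma&G^*\\G&\sqrt{-t}\,P/t\end{pmatrix}.
\]
Let $E$ have the two columns $e_k/|\cG_{kk}|^{1/2}$, for $k=j$ and $k=n+i$. Adding $v$ to $b_{ji}$ adds $ECE^*$ to $\cG^{-1}$, where $C$ is $2\times2$ and $\|C\|=|v|\sqrt{\Gamma_{jj}P_{ii}}$. We have
\[
\|\cG E\|_2^2=\|E^*\cG\|_2^2=2t^{-1/2},\qquad\|CE^*\cG E\|\le\varkappa:=|v|\big(\sqrt{\Gamma_{jj}P_{ii}}+|G_{ij}|\big).
\]
If $\varkappa\le1/2$, the change in $\cG$ is $-\cG E(I+CE^*\cG E)^{-1}CE^*\cG$, which has trace norm $O(\varkappa t^{-1/2})$. The same bound holds if $\varkappa>1/2$, since the change has rank at most two and norm at most $2t^{-1/2}$.

Because $\|G\|\le t^{-1/2}$ and $\|\Gamma\|\le1/t$, each of $\tr G$, $\sqrt t\,\phi$ and $t\tr G\Gamma$ changes by $O(\varkappa t^{-1/2})$. Now apply \eqref{eq:ES}, using $\sum_{i,j}(\Gamma_{jj}P_{ii}+|G_{ij}|^2)\le t\phi^2+\phi$.
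\end{proof}

Let $\mathbb A=\{1/2\le|z|\le5\}$. The next lemma uses the smallness of $\beta$ to control this annulus, which contains the edge of the spectrum.

\begin{lemma}\label{lem:A}
There is an event $\cA$, determined by $B$, with $\P(\cA)\ge1/2$, on which the following holds for all $t>0$. If $z\in D_{1/2}$, then $\phi\ge(1/3+t/n)^{-1}$. If $z\in\mathbb A$, then $\phi\ll1$ and
\begin{gather}
\partial_z\phi=\sqrt n\tr G\Gamma=-\frac{\bar z}{(|z|^2+t/n)^2}+O(\sqrt\beta),\label{eq:slope}\\
\sqrt n\tr G=-n/z+O(1+t).\label{eq:trG}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal D(u)$ and $\mathcal C(u)$ be the determinant and adjugate of $I-uB/\sqrt n$. In $\mathcal D$ and in each diagonal entry of $\mathcal C$, there are at most $n^k$ monomials of degree $k$ in the $b_{ji}$. In an off-diagonal entry there are at most $kn^{k-1}$. By orthogonality,
\[
\E\big[|\mathcal D(u)-1|^2+n^{-1}\|\mathcal C(u)-I\|_2^2\big]\ll\beta\qquad(|u|=4).
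\]
Markov's inequality and Cauchy's formula give an event $\cA$ of probability at least $1/2$ on which $\|B\|_2^2\ll\beta n^2$ and the bracket is $O(\beta)$ for all $|u|\le3$. The claim on $D_{1/2}$ now follows from $\phi\ge n^2/(\|H\|_2^2+nt)$.

For $z\in\mathbb A$, put $A=H^{-1}=-w^{-1}\mathcal C(1/z)/\mathcal D(1/z)$. Since $\partial A=A^2$, Cauchy's estimate gives
\[
\|A+I/w\|_2\ll\sqrt\beta,\qquad\|A^2-I/w^2\|_2\ll\sqrt{\beta/n}.
\]
In particular $\phi\le\|A\|_2^2\ll1$. We have $\tr G\Gamma=\tr(A^2\Psi(A)^*)$, where $\Psi(A)=A(I+tA^*A)^{-2}$. The map $\Psi$ is $1$-Lipschitz for $\|\cdot\|_2$. To see this, apply the odd $1$-Lipschitz function $x/(1+tx^2)^2$ to the Hermitian matrix $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. Replacing $A$ by $-I/w$ therefore gives \eqref{eq:slope}.

At $t=0$ we have $\sqrt n\tr G=-n/z-\partial_z\log\mathcal D(1/z)=-n/z+O(1)$. Since $\partial_t\tr G=-\tr G\Gamma$, the estimate \eqref{eq:trG} follows from \eqref{eq:slope}.
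\end{proof}

Define the deterministic quantities
\begin{gather*}
\gamma(t,z)=\E[\phi(t)\mid\cA],\qquad\tau(z)=\inf\{t>0:\gamma(t,z)\le1\}\le n,\\
\tau_1=\max\{\tau,1\},\qquad V(z)=-\sqrt n\,\E[\tr G(\tau_1)\mid\cA].
\end{gather*}
As $\partial_t(1/\gamma)\ge1/n$, the inequalities \eqref{eq:mode} hold for $\gamma,\tau,n$ in place of $\phi,t_m,m$. Lemma \ref{lem:A} gives $\tau\ge2n/3$ on $D_{1/2}$. For $z\in\mathbb A$ and $t\le2n$, it gives, with an absolute $c>0$,
\begin{equation}\label{eq:gamma}
\gamma+|\nabla\gamma|\ll1,\qquad\frac{\partial\gamma}{\partial|z|}\le-c,\qquad|V-n/z|\ll1+\tau.
\end{equation}

Conditioning on $\cA$ shifts a mean by at most $\sqrt2$ standard deviations. Since $\beta$ is small, Lemma \ref{lem:var} first gives $\E\phi^2\ll1+\gamma^2$ for $t\ge1$, and then
\begin{equation}\label{eq:conc}
\big\|\Phi-\E[\Phi\mid\cA]\big\|_{L^2}\ll1+\gamma(t,z)\quad\text{for }\Phi=\tr G,\ \sqrt t\,\phi,\ t\tr G\Gamma.
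\end{equation}
If $\tau\ge1$, then $\gamma(\tau,z)=1$, and $|t_n-\tau|\le2n|\phi(\tau)-1|$ by \eqref{eq:mode}. Hence
\begin{equation}\label{eq:tn}
\E|t_n-\tau|^2\ll n^2/\tau\qquad(\tau\ge1).
\end{equation}

\begin{lemma}\label{lem:labels}
Let $h(z)=n^{-1/2}\E|\partial_zW-V|$. For bounded measurable $\Phi\ge0$ on $D_5$ and $0<\delta<1$,
\[
\int_{D_5}\Phi h\,d^2z\ll\delta^{-4}\|\Phi\|_{L^1}+\delta\|\Phi\|_{L^\infty}.
\]
\end{lemma}

\begin{proof}
We have $\partial_zW=-\sqrt n\langle\tr G\rangle$. By \eqref{eq:conc},
\[
h\ll1+\E\langle|\tr G(t)-\tr G(\tau_1)|\rangle.
\]
On $D_{1/2}$, use $G(t)-G(\tau)=(\tau-t)G(t)\Gamma(\tau)$. The trace of this matrix has modulus at most $|t-\tau|\sqrt{n\phi(t)}/\tau$. The Cauchy--Schwarz inequality, Lemma \ref{lem:nu} and \eqref{eq:tn} give $h\ll1$ there.

Now let $z\in\mathbb A$. Put $\varpi(s)=\nu([0,s])$ for $s<\tau_1$, and $\varpi(s)=\nu([s,\infty))$ for $s>\tau_1$. Then
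\[
\langle|\tr G(t)-\tr G(\tau_1)|\rangle\le\int_0^\infty|\tr G\Gamma(s)|\,\varpi(s)\,ds.
\]
We always have $|\tr G\Gamma(s)|\le\phi(s)/\sqrt s$. For $s<1$ we have $\varpi(s)\le es\nu(s)$, because $F$ is increasing. So this range contributes $O(\langle\phi\rangle)=O(1)$. The range $s>2n$ contributes $O(1)$ by the tail bound in Lemma \ref{lem:nu}. For $1\le s\le2n$ we claim that
\begin{equation}\label{eq:varpi}
\E\varpi(s)\ll\Theta(s,z):=\min\{1,\,s^{-1}|\gamma(s,z)-1|^{-2}\}.
\end{equation}

Let $d=\min\{1,|\gamma(s,z)-1|/2\}$. By \eqref{eq:gamma} and \eqref{eq:conc}, $|\phi(s)-\gamma(s,z)|\le d$ outside an event of probability $O(\Theta)$. Suppose this inequality holds.

If $s>\tau_1$, then $\phi(s)\le1-d$. As $\phi$ decreases and $t\phi$ increases, $\phi(t)\le1-d/2$ for $t\ge s-sd/2$. Since $\partial_t\log\nu=\phi-1$, translating by $sd/2$ gives $\varpi(s)\le e^{-sd^2/4}$. If $s<\tau_1$, then $\phi(s)\ge1+d$. In that case $\phi(t)\ge1+d/2$ for $t\le s+sd/3$, and so $\varpi(s)\le e^{-sd^2/6}$. This proves \eqref{eq:varpi}.

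By \eqref{eq:slope} and \eqref{eq:conc}, $\tr G\Gamma(s)$ is a deterministic term of size $O(n^{-1/2})$ plus a term of $L^2$ norm $O(1/s)$. Therefore
\[
h(z)\ll1+\int_1^{2n}\big(n^{-1/2}\Theta(s,z)+s^{-1}\Theta(s,z)^{1/2}\big)\,ds.
\]
The range $s\le\delta^{-4}$ contributes $O(\delta^{-4})$ for every $z$. So does the range $s\ge\delta^2n$, since $|\gamma(s,z)-1|\ge|s-\tau|/(3n)$. The radial derivative bound in \eqref{eq:gamma} gives $\int_{\mathbb A}\Theta(s,z)\,d^2z\ll s^{-1/2}$. Thus the remaining range contributes a function of $z$ with integral
\[
\ll\int_0^{\delta^2n}(ns)^{-1/2}\,ds+\int_{\delta^{-4}}^\infty s^{-5/4}\,ds\ll\delta.\qedhere
\]
\end{proof}

\subsection{The contribution of the rows}

From now on, implied constants may depend on $\xi$ and $\beta_0$, but not on $m$ or $z$. Let $j$ be the element of $U_m\setminus U_{m-1}$, and drop it from the notation $q_j,Q_j,a_j,\theta_j,r_j$. Write $x=b+y$ for row $j$ of $X$, and $\kappa_i$ for the conditional fourth moment of $y_i$ given its label.

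We use two conditionings. The first is $\E_y:=\E[\,\cdot\mid\cF_m,j]$. The second is the $\sigma$-algebra $\cH$ generated by the random order and by the entries and labels outside row $j$. The matrix $Q$ is measurable for both. Given $\cH$, the entries and labels of row $j$ have their original law.

The increment and its small ball variable are
\[
R_m=R:=\frac{M_{m-1}}{M_m}=1+2\Re(ya)+\frac{q(y)-\tr Q}{M},\qquad\Xi:=\frac{q(x-we_j^*)}{\tr Q}.
\]
We have $\E_yR=1$. By \eqref{eq:row},
\begin{equation}\label{eq:Rinv}
1/R\le2+\big(1+2q(y)/\tr Q\big)/\Xi,
\end{equation}
and $q(y)/\tr Q$ has mean one. Lemma \ref{lem:small} of the appendix therefore gives a constant $A_1\ge1$ with $\P(R<n^{-A_1})\ll n^{-20}$. Set
\[
L_m=L:=\log\max\{R,n^{-A_1}\},\qquad\Upsilon(z):=\sum_{m=1}^n\E|L_m-\log R_m|.
\]
Then, for every fixed $k$,
\begin{equation}\label{eq:Lmom}
\E|L_m|^k\ll_k\log^k(2m),\qquad\int_{D_5}\Upsilon\,d^2z\ll n^{-1}.
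\end{equation}
The first bound follows from \eqref{eq:Rinv}, Lemma \ref{lem:small} and $\E R=1$. The second follows from the Cauchy--Schwarz inequality and $\int_{D_5}\E\log^2M_m\,d^2z\ll n^3$. For the positive part of $\log M_m$, this last bound comes from $\E M_m\le(Cn)^n$. For the negative part, use $\log M_m\ge\E[\log M_0\mid\cF_m]$, the factorization of $M_0$, and the local square integrability of $\log|z|$.

For Hermitian $A$ and a vector $v$, both fixed under $\E_y$, expansion of the square gives
\begin{equation}\label{eq:quad}
\E_y\big(2\Re(yv)+yAy^*-\tr A\big)^2\ll\|v\|^2+\|A\|_2^2+\sum_i\kappa_iA_{ii}^2.
\end{equation}
By Lemmas \ref{lem:split} and \ref{lem:Q}, with $N:=\sum_i|b_i|^2Q_{ii}$,
\begin{equation}\label{eq:Rvar}
\E_y(R-1)^2\ll\theta(1+N/M),\qquad\E[\theta\mid\cF_m]\le1/m.
\end{equation}
We also use the following consequence of the Doob decomposition. If $Z_k$ is $\cF_{k-1}$-measurable and $\E[Z_k'\mid\cF_k]=0$, then
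\begin{equation}\label{eq:doob}
\E\Big|\sum_kZ_k\Big|\le\Big(\sum_k\E Z_k^2\Big)^{1/2}+\sum_k\E|Z_k-Z_k'|.
\end{equation}

\begin{lemma}\label{lem:crude}
For $\delta>0$ and every event $\mathcal B\in\cH$,
\[
\E\big[L^2+|L-(R-1)|;\mathcal B\big]\ll_\delta m^\delta\,\E[\theta;\mathcal B]+m^{-2}.
\]
Consequently, for $\lfloor m/2\rfloor\le k\le m$,
\begin{equation}\label{eq:block}
\E|\log M_k-\log M_m|\ll_\delta m^\delta+\Upsilon(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar M=\E[M\mid\cH]=(1+\beta)\tr Q+|w|^2Q_{jj}$ and $\bar\theta=\|Q\|/\bar M$. By Jensen's inequality, $\bar\theta\le\E[\theta\mid\cH]$.

If $|w|^2Q_{jj}\le\tr Q$, then $M\ge\bar M/4$. Otherwise, use
\[
M\ge\tr Q+|bQe_j-wQ_{jj}|^2/Q_{jj}.
\]
It shows that $M<\bar M/4$ forces $|bQe_j|\ge|w|Q_{jj}/2$. Since $\E[|bQe_j|^2\mid\cH]\le\|Q\|Q_{jj}$, we obtain $\P(M<\bar M/4\mid\cH)\ll\bar\theta$ in both cases. On $\{M<\bar M/4\}$ use $\E_y|R-1|\le2$. On its complement, \eqref{eq:Rvar} gives $\E_y(R-1)^2\ll\bar\theta(1+N/\tr Q)$. Thus
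\[
\E\big[\min\{|R-1|,(R-1)^2\}\mid\cH\big]\ll\bar\theta.
\]
By considering $R\ge1/2$ and $R<1/2$ separately,
\[
L^2+|L-(R-1)|\ll m^\delta\min\{|R-1|,(R-1)^2\}+L^2\one_{\{L^2>m^\delta\}}.
\]
The last term has mean $O_\delta(m^{-2})$ by \eqref{eq:Lmom}. This proves the first claim. The second follows from \eqref{eq:Rvar} and \eqref{eq:doob}.
\end{proof}

The bound \eqref{eq:block} does not decay with $m$. We will obtain decay for the difference between two nearby points, in the region where $t_m$ is large. For the rest of the section, set
\[
\eps=1/100,\qquad\Omega_m=\{z\in D_3:\tau(z)\ge2m^{-\eps}n\}.
\]

\begin{lemma}\label{lem:prop}
We have $\int_{\Omega_m}\P(t_m<m^{1-\eps})\,d^2z\ll m^{-0.3}$.
\end{lemma}

\begin{proof}
Let $m/2\le k\le m$ and $\lambda=\sqrt m/10$. For $l\in\{k,m\}$, let $Z_l$ be the sum \eqref{eq:M} at stage $l$, with the term of $S$ multiplied by $(1-\lambda/l)^{|S|}$. This is the conditional second moment when the hidden rows of $Y$ are multiplied by $(1-\lambda/l)^{1/2}$. Therefore, with $\Gr$ taken at stage $m$,
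\[
\E[Z_k\mid\cF_m]=\sum_{S\subset U_m}|S|!\,\Gr(S)\,\E\big[(1-\lambda/k)^{|S\cap U_k|}\mid\cF_m\big]\le Z_m.
\]
Here we used Hoeffding's theorem \cite[Theorem 4]{Ho} that a hypergeometric variable is dominated in convex order by the corresponding binomial variable. It follows that $\E\log_+(Z_k/Z_m)\le1$.

Put $s=(1-\lambda/l)^{-1}-1$. Then $s=\lambda/l+O(1/l)$ and $s\le1/(4\sqrt l)$. A change of variables in \eqref{eq:M} gives $Z_l=M_l(1+s)\langle e^{-st}\rangle$. By Lemma \ref{lem:nu},
\[
\log Z_l=\log M_l-\lambda t_l/l+O(1).
\]
Subtracting the cases $l=k$ and $l=m$, and using \eqref{eq:block}, we obtain
\[
\E(t_m/m-t_k/k)_+\ll m^{-0.4}+m^{-1/2}\Upsilon.
\]
Sum this along $m,2m,4m,\dots,n$ and use \eqref{eq:tn}. For $z\in\Omega_m$ this gives $\E(\tau/n-t_m/m)_+\ll m^{-0.4}+\Upsilon$. Markov's inequality and \eqref{eq:Lmom} finish the proof.
\end{proof}

\begin{lemma}\label{lem:two}
Let $|\omega|\le n^{-1/2}$, and mark quantities evaluated at $z+\omega$ with a tilde. Uniformly in $\omega$,
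\[
\int_{\Omega_m}\E\big[(L-\wt L)^2+|(L-\wt L)-(R-\wt R)|\big]\,d^2z\ll m^{-1-\eps/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $m$ is large. For almost every $z$, the segment $[w,\wt w]$ almost surely avoids the eigenvalues of $X$, so $\Gamma$ is defined along it. Let $\Lambda$ be the arclength integral of $\rho^{1/2}$ over this segment, with $t=m$. The segment has length at most one, so $\int\Lambda^2\,d^2z\le\pi$. Put
\[
\cE=\{t_m\ge m^{1-\eps},\ \Lambda\le m^{0.05}\}\in\cF_m,\qquad\wp(z)=\P(\cE^c)+m^{-0.1}.
\]
By Lemma \ref{lem:prop}, $\int_{\Omega_m}\wp\,d^2z\ll m^{-0.1}$.

\emph{Step 1: the coefficients at the two points are close.} Work on $\cE$, and let $s=t_m(z)\ge m^{0.99}$. Since $\Gamma(s)\le(m/s)\Gamma(m)$ and $P(s)\le P(m)$, we have $\rho(s)\le m^\eps\rho(m)$. Integrating \eqref{eq:curv} along the segment, at $t=s$, gives
\begin{equation}\label{eq:seg}
\|P-\wt P\|_2^2+s\|(G-\wt G)J\|_2^2+s^2\sum_{i\in U}|\Gamma_{ii}-\wt\Gamma_{ii}|^2\ll m^{0.11}.
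\end{equation}
As $\phi(s)=1$, we get $|\wt\phi(s)-1|\ll m^{-0.435}$. By Lemma \ref{lem:nu}, $|\wt t_m-s|\ll m^{0.565}$, and $\langle|t-s|\rangle\ll m^{0.565}$ at both points.

We now replace the averages in Lemma \ref{lem:Q} by values at $t=s$. For $t\ge s/2$, \eqref{eq:ward} and \eqref{eq:dt} give
\[
\|\partial_tGe_j\|\ll s^{-3/2},\qquad\|\partial_t(\Gamma_{jj}P)\|_2\ll\sqrt m/s^2,\qquad\|Ge_j\|^2\ll1/s.
\]
For $t<s/2$, the integrands in Lemma \ref{lem:Q} have Hilbert--Schmidt norm $O(\sqrt m(1+\phi))$. Integration by parts and the monotonicity of $\nu$ below its mode give
\[
\langle(1+\phi)\one_{\{t<s/2\}}\rangle\le\nu(s/2)+2\nu([0,s/2])\le3\nu([0,s/2+1])\ll m^{-10}.
\]
Hence, at both points,
\[
\|a-G(s)e_j\|+\|Q/M-\Gamma_{jj}(s)P(s)\|_2\ll m^{-0.9}.
\]
Combine this with \eqref{eq:seg}, $\Gamma_{jj}\le1/s$ and $\|P\|_2^2\le m$, and average over $j\in U$. We find that
\begin{equation}\label{eq:coef}
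\E[\Sigma;\cE]\ll m^{-1.8},\qquad\Sigma:=\|a-\wt a\|^2+\|Q/M-\wt Q/\wt M\|_2^2.
\end{equation}
By Lemma \ref{lem:Q}, we also have
\[
\cE\subset\cR:=\{\min(r,\wt r)\ge m^{1-\eps}/8\}.
\]
The event $\cR$ is measurable for both of our conditionings.

\emph{Step 2: the increments are close in $L^2$.} Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the diagonals of $Q$ and $\wt Q$. It is $\cH$-measurable and has rank at most two, so $\E\sum_i\kappa_i\Pi_{ii}\ll1$. Every $v$ in its range satisfies $v_i^2\le\Pi_{ii}\|v\|^2$. Thus \eqref{eq:quad} gives
\[
\E_y(R-\wt R)^2\ll\Big(1+\sum_i\kappa_i\Pi_{ii}\Big)\Sigma.
\]
By Markov's inequality and \eqref{eq:coef}, this is $O(m^{0.2}m^{-1.6})$ outside an $(\cF_m,j)$-measurable event of probability $O(\wp)$.

To control that event, minimize $q(b-ue_j^*)$ over $u\in\C$. This gives $M\ge q(b)-|bQe_j|^2/Q_{jj}$, where the last term is omitted if $Q_{jj}=0$. Hence
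\[
(N/M-1)_+\le\frac{|q(b)-N|+|bQe_j|^2/Q_{jj}}{\tr Q}.
\]
The form $q(b)-N$ has no diagonal terms, so its second moment given $\cH$ is $O(\|Q\|_2^2)$. The right side therefore has conditional mean $O(r^{-1/2})$. By \eqref{eq:Rvar} and $\theta\le1/r$, every $(\cF_m,j)$-measurable event $\mathcal B$ satisfies
\[
\E[(R-1)^2;\cR\cap\mathcal B]\ll m^{\eps-1}(\P(\mathcal B)+m^{-0.4}).
\]
The same holds for $\wt R$. We conclude that
\begin{equation}\label{eq:L2}
\E[(R-1)^2+(\wt R-1)^2;\cR]\ll m^{\eps-1},\qquad\E[(R-\wt R)^2;\cR]\ll m^{\eps-1}\wp.
\end{equation}

\emph{Step 3: small increments are rare.} Condition on $\cH$. By Hoeffding's inequality, the $Q_{ii}$ for which $x_i$ has label $\circ$ sum to at least $\frac12\tr Q$, except with probability $e^{-cr}$. Condition further on such labels and on the entries with other labels.

Then $q(x-we_j^*)^{1/2}$ is a convex $\|Q\|^{1/2}$-Lipschitz function of independent bounded variables, with second moment at least $\frac12\tr Q$. By Talagrand's inequality \cite[Theorem 2.1.13]{Tao}, its deviation from its mean is sub-Gaussian on the scale $\|Q\|^{1/2}$. Thus $\P(\Xi\le1/8\mid\cH)\ll e^{-cr}$.

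Since $\E|y_i|^4<\infty$, we also have $\var(q(y)/\tr Q\mid\cH)\ll1/r$. Chebyshev's inequality and \eqref{eq:Rinv} now give
\begin{equation}\label{eq:rare}
\P\big(\cR\cap\{\min(R,\wt R)<m^{-\eps}\}\big)\ll m^{-1-\eps}.
\end{equation}

\emph{Step 4: conclusion.} We split the expectation in the lemma into three parts. On $\cR^c\subset\cE^c$, Lemma \ref{lem:crude} and \eqref{eq:Rvar} bound it by $O(m^{\eps-1}\wp)$. On the event in \eqref{eq:rare}, H\"older's inequality with \eqref{eq:Lmom} and \eqref{eq:L2} bounds it by $O(m^{-1-\eps/2}+m^{-1}\sqrt\wp)$. On the rest of $\cR$,
\begin{gather*}
|L-\wt L|\le m^\eps|R-\wt R|,\\
|(L-\wt L)-(R-\wt R)|\le m^\eps|R-\wt R|\big(|R-1|+|\wt R-1|\big),
\end{gather*}
so \eqref{eq:L2} bounds it by $O(m^{3\eps-1}\sqrt\wp)$. Finally, $\int_{\Omega_m}\sqrt\wp\,d^2z\ll m^{-5\eps}$.
\end{proof}

\subsection{Completion of the proof}

Let $\varphi$ be a smooth radial probability density supported in $D_1$, and let $\varphi_\eta(z)=\eta^{-2}\varphi(z/\eta)$. Let $u$ be a difference of subharmonic functions, and let $\mathcal O$ be a Borel set with $\eta$-neighborhood $\mathcal O^\eta$. Then
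\begin{equation}\label{eq:smooth}
\int_{\mathcal O}|\nabla u|\,d^2z\ll\eta\,|\Delta u|(\mathcal O^\eta)+\eta^{-3}\int_{D_\eta}\int_{\mathcal O}|u(z+\omega)-u(z)|\,d^2z\,d^2\omega.
\end{equation}
Indeed, by Newton's theorem, $\nabla(u-u*\varphi_\eta)$ is the convolution of $\Delta u$ with a kernel bounded by $|z|^{-1}\one_{D_\eta}$. The second term bounds $u*\nabla\varphi_\eta$, since $\int\nabla\varphi_\eta=0$.

Taking $\eta=n^{-1/2}$ and using \eqref{eq:block} and \eqref{eq:Lmom} gives the preliminary bound
\begin{equation}\label{eq:prelim}
\int_{D_4}\E|\nabla(\log M_k-W)|\,d^2z\ll n^{0.6}\qquad(0\le k\le n).
\end{equation}

\begin{lemma}\label{lem:dyadic}
Let $u_m=\log M_{\lfloor m/2\rfloor}-\log M_m$. For all sufficiently large $m\le n$,
\[
\int_{D_3}\E|\nabla u_m|\,d^2z\ll\sqrt n\,m^{-\eps/8}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=3m^{-\eps}$ and $\mathcal O=\{z\in D_3:\tau(z)<\alpha n\}$. For $m/2<k\le m$, we have $D_3\setminus\mathcal O\subset\Omega_k$. Lemma \ref{lem:two}, \eqref{eq:doob} and \eqref{eq:Lmom} therefore give
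\[
\int_{D_3\setminus\mathcal O}\E|u_m(z+\omega)-u_m(z)|\,d^2z\ll m^{-\eps/4}\qquad(|\omega|\le n^{-1/2}).
\]
Since $|\Delta u_m|(\C)\le8\pi n$, the required bound on $D_3\setminus\mathcal O$ follows from \eqref{eq:smooth} with $\eta=n^{-1/2}m^{-\eps/8}$.

On $\mathcal O$ we take $\eta=n^{-1/2}m^{\eps/2}$ and show that $\Delta u_m$ has little mass nearby. Let
\[
\chi(z)=\chi_0\big((\gamma(\alpha n,z)-1)/\alpha\big)\,\chi_1(z).
\]
Here $\chi_0$ and $\chi_1$ are fixed smooth functions with values in $[0,1]$. We take $\chi_0=1$ on $(-\infty,1]$ and $\chi_0=0$ on $[2,\infty)$, while $\chi_1=1$ on $D_{7/2}$ and $\chi_1=0$ outside $D_4$.

By Lemma \ref{lem:A}, $\gamma(\alpha n,z)\ge2$ on $D_{1/2}$, so $\chi$ vanishes there. Since $\gamma(\alpha n,z)\le1$ on $\mathcal O$ and $\eta=o(\alpha)$, the bounds \eqref{eq:gamma} show that
\[
\chi=1\text{ on }\mathcal O^\eta,\qquad\|\nabla\chi\|_{L^\infty}\ll1/\alpha,\qquad\|\nabla\chi\|_{L^1}\ll1.
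\]
For the last bound, note that $\{z\in\mathbb A:\alpha\le\gamma(\alpha n,z)-1\le2\alpha\}$ has area $O(\alpha)$. On the support of $\chi$ we have $\tau\le3\alpha n$, because $\partial_t(1/\gamma)\ge1/n$. So $|V-n/z|\ll\alpha n$ there. By \eqref{eq:prelim} and Lemma \ref{lem:labels}, for every $k$,
\[
\E\int\chi\,\Delta\log M_k=-\E\int\nabla\chi\cdot\nabla(\log M_k-n\log|z|^2)\,d^2z\ll\alpha^{-1}n^{0.6}+\alpha n\ll\alpha n.
\]
Thus $\E|\Delta u_m|(\mathcal O^\eta)\ll nm^{-\eps}$. Now \eqref{eq:smooth} and \eqref{eq:block}, with $\delta=\eps/4$, bound the integral over $\mathcal O$ by $O(\sqrt n\,m^{-\eps/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
We first show that, for fixed $\beta_0$,
\begin{equation}\label{eq:rows}
\E\Big|\int f_\sigma\,\Delta(\log M_0-W)\Big|=o(\sqrt n).
\end{equation}
Fix a large $m_*$. Starting from $n$, apply $m\mapsto\lfloor m/2\rfloor$ until reaching a value $k\le m_*$. By Lemma \ref{lem:dyadic}, the function $\log M_k-W$ contributes $O(\sqrt n\,m_*^{-\eps/8})$ to \eqref{eq:rows}.

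For $u=\log M_0-\log M_k$, \eqref{eq:Lmom} gives $\E|u|\ll m_*^2+\Upsilon$. Fix $\delta>0$, and put $\eta=\delta/\sqrt n$ and $f^\eta=f_\sigma*\varphi_\eta$. Then
\[
\E\Big|\int f_\sigma\,\Delta u\Big|\ll\eta n+m_*^2\|\Delta f^\eta\|_{L^1}+n^{-1}\|\Delta f^\eta\|_{L^\infty}.
\]
Here $\|\Delta f^\eta\|_{L^\infty}\ll1/\eta$, and
\[
\eta\|\Delta f^\eta\|_{L^1}\ll\sup_{|\omega|\le\eta}\|\nabla f_\sigma(\cdot+\omega)-\nabla f_\sigma\|_{L^1}\to0.
\]
So $u$ contributes $O(\delta\sqrt n)+o(\sqrt n)$. Letting $n\to\infty$, then $\delta\to0$ and $m_*\to\infty$, proves \eqref{eq:rows}.

It remains to treat $W$. Let $g$ be a mollification of $f$ supported in $D_3$, and let $g_\sigma(z)=g(\sigma z)$. Apply Lemma \ref{lem:labels} with $\Phi=|\nabla(f_\sigma-g_\sigma)|$, noting that $\E|\partial_zW-\E\partial_zW|\le2\sqrt n\,h$. Apply the bound $\var W\ll\beta n$ to $\int(W-\E W)\Delta g_\sigma\,d^2z$. With \eqref{eq:girko} and \eqref{eq:rows}, this gives
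\[
\limsup_{n\to\infty}\frac{\E|S_n[f]|}{\sqrt n}\le C\Big(\delta^{-4}\|\nabla(f-g)\|_{L^1}+\delta\|\nabla f\|_{L^\infty}+\sqrt{\beta_0}\,\|\Delta g\|_{L^1}\Big).
\]
The constant $C$ is absolute, because it comes from Section \ref{sec:labels}. The left side does not depend on $\beta_0$, $g$ or $\delta$. Let $\beta_0\to0$, then let the mollification scale of $g$ tend to zero, and finally let $\delta\to0$.
\end{proof}

\section{Proof of Theorems \ref{thm:grow} and \ref{thm:fixed}}\label{sec:partial}

\subsection{Tools}

We use two classical results on sampling without replacement.

\begin{lemma}\label{lem:sample}
Let $(c_{ni})_{i\le n}$ be a uniformly bounded real array with $\sum_ic_{ni}=0$ and $\frac1n\sum_ic_{ni}^2\to\varsigma^2$.
\begin{enumerate}
\item[(a)] \textup{(\cite{ER,Ha})} If $v_n=K_n(n-K_n)/n\to\infty$, then $v_n^{-1/2}\sum_{i\in I_n}c_{ni}$ converges in distribution to $N(0,\varsigma^2)$.
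\item[(b)] \textup{(\cite[Theorem 24.1]{Bi})} If $\varsigma>0$ and $\pi_n$ is a uniform permutation, then the process $(\varsigma\sqrt n)^{-1}\sum_{i\le ns}c_{n,\pi_n(i)}$ converges in the Skorokhod space to a standard Brownian bridge.
\end{enumerate}
\end{lemma}

When $\varsigma=0$, part (a) follows from Chebyshev's inequality.

\subsection{Proofs of Theorems \ref{thm:grow} and \ref{thm:fixed} and Corollary \ref{cor}}

Define
\[
T_n[f]=\sum_{i\in I_n}f(\lambda_i)-\frac{K_n}n\sum_{i=1}^nf(\lambda_i).
\]
Since $\E T_n[f]=0$, we have
\begin{equation}\label{eq:dec}
S_n[f;I_n]=T_n[f]+\frac{K_n}nS_n[f],\qquad S_n[f;I_n^c]=-T_n[f]+\Big(1-\frac{K_n}n\Big)S_n[f].
\end{equation}
Write $f=f_0+f_1$ as in \eqref{eq:f1}. Then $\E|T_n[f_1]|\ll K_n/n$. The function $f_0$ is bounded and continuous. By the circular law \cite{TVESD}, the empirical distribution of the $f_0(\lambda_i)$ converges almost surely to the law of $f(\zeta)$.

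\begin{proof}[Proof of Theorem \ref{thm:grow}]
Condition on $X_n$, and apply Lemma \ref{lem:sample}(a) to centered real linear combinations of $\Re f_0(\lambda_i)$ and $\Im f_0(\lambda_i)$. The conditional characteristic function of $T_n[f_0]/\sqrt{v_n}$ converges almost surely to that of $\cN_f$. The term $T_n[f_1]/\sqrt{v_n}$ is negligible. Therefore, for any $X_n$-measurable $Z_n$ and any $u\in\C$,
\[
\E e^{\sqrt{-1}\Re(u(\pm T_n[f]/\sqrt{v_n}+Z_n))}=\E e^{\sqrt{-1}\Re(u\cN_f)}\,\E e^{\sqrt{-1}\Re(uZ_n)}+o(1).
\]
A Gaussian characteristic function does not vanish. Hence $\pm T_n[f]/\sqrt{v_n}+Z_n\to\cN_f$ in distribution if and only if $Z_n\to0$ in probability.

For (i), \eqref{eq:dec} gives $Z_n=(K_n/(n-K_n))^{1/2}S_n[f]/\sqrt n$, which tends to zero by Theorem \ref{thm:full}. For (iii), it gives $Z_n=(1-K_n/n)^{1/2}S_n[f]/\sqrt{K_n}$. Along indices with $K_n\le n/2$, this is comparable to $S_n[f]/\sqrt{K_n}$. Along the other indices, both quantities tend to zero by Theorem \ref{thm:full}. This proves (iii). Part (ii) follows from (iii) and Theorem \ref{thm:full}.
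\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Sampling $K$ indices with and without replacement differ by $O(K^2/n)$ in total variation. So the conditional law of $T_n[f_0]$ given $X_n$ converges almost surely to the law of $Z$. Both $T_n[f_1]$ and $(K/n)S_n[f]$ tend to zero in $L^1$. The two claims follow from \eqref{eq:dec} and the same factorization of characteristic functions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use the first identity in \eqref{eq:dec} with $I_n=\{\pi_n(i):i\le ns\}$. Uniformly in $s$, the terms other than $T_n[f_0]$ are bounded by $|S_n[f]|+2\sum_i|f_1(\lambda_i)|$. This is $o(\sqrt n)$ in $L^1$, by Theorem \ref{thm:full} and \eqref{eq:f1}. Apply Lemma \ref{lem:sample}(b) to $T_n[f_0]$, conditionally on $X_n$.
\end{proof}

\appendix

\section{A small ball estimate}

We keep the notation of Section \ref{sec:full}, so that $\Xi=q(x-we_j^*)/\tr Q$ at stage $m$. Two published estimates are needed.

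The first is the least singular value bound of Tao and Vu \cite[Theorem 2.1]{TVcirc}. Suppose that $X$ has iid entries with a fixed law of finite nonzero variance. Then for every $C>0$ there is $C'$ such that $\P(s_{\min}(X+A)\le n^{-C'})\ll n^{-C}$, uniformly over deterministic $A$ with $\|A\|\le n^C$.

The second is the Kolmogorov--Rogozin inequality \cite{Pe}. For a real variable $Z$, put $\mathcal L(Z,\delta)=\sup_u\P(u\le Z\le u+\delta)$. If the $Z_i$ are independent and $0<\delta_i\le\delta$, then
\[
\mathcal L\Big(\sum_iZ_i,\delta\Big)\ll\delta\Big(\sum_i\delta_i^2\big(1-\mathcal L(Z_i,\delta_i)\big)\Big)^{-1/2}.
\]

\begin{lemma}\label{lem:small}
There is a constant $A_0$ such that, uniformly in $z\in D_5$ and $1\le m\le n$,
\[
\P(\Xi<n^{-A_0})\ll n^{-20},\qquad\E\min\{\log_+(1/\Xi),\log n\}^k\ll_k\log^k(2m).
\]
\end{lemma}

\begin{proof}
Mark quantities at stage $m-1$ with a hat. Then $q(x-we_j^*)=\int e^{-t}F_j/\hat\Gamma_{jj}\,dt$. Since $X-w=\hat H+\hat JY$, we have for $t\ge1$
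\[
1/\hat\Gamma_{jj}\ge s_{\min}(\hat H\hat H^*+\hat J)\ge s_{\min}(X-w)^2/(1+\|Y\|^2).
\]
The polynomial $F_j$ has nonnegative coefficients and degree $m-1$. So \eqref{eq:trQ} gives $\tr Q\le em\int_1^\infty e^{-t}F_j\,dt$. Hence
\[
\Xi\ge\frac{s_{\min}(X-w)^2}{em(1+\|Y\|^2)}.
\]
The first claim follows from the Tao--Vu bound and $\E\|Y\|_2^2=n^2$.

The second claim is trivial for $m>n/2$. For $m\le n/2$ it suffices to prove
\begin{equation}\label{eq:sb}
\P(\Xi\le\delta^2/2)\ll\delta^{1/3}\qquad(n^{-1/8}\le\delta\le\delta_0),
\end{equation}
with a small constant $\delta_0$. We follow the compressible/incompressible scheme of Rudelson and Vershynin \cite{RuV}. Let $X'$ consist of the rows of $X$ outside $U$, and let $\mathcal K$ be the kernel of the corresponding rows of $X-w$. The form $q$ vanishes on each of those rows of $X-w$, so the range of $Q$ lies in $\mathcal K$.

Symmetrization and contraction \cite{BLM}, applied to real and imaginary parts, give
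\[
\E\sup_{\|v\|\le1}\|X'v\|_{\ell^1}\ll n+\E\Big\|\sum_l\epsilon_lX'_l\Big\|\ll n,
\]
where the $\epsilon_l$ are independent signs and the $X'_l$ are the rows. So the supremum is at most $n\delta^{-1/3}$, except with probability $O(\delta^{1/3})$.

For a fixed unit vector $v$, the Marcinkiewicz--Zygmund inequality gives $\E|X'_lv|\ge c\,\E(\sum_i|v_i|^2|X'_{li}|^2)^{1/2}\ge c\,\E|\xi|$. By the Paley--Zygmund inequality and independence of the rows, $\P(\|X'v\|_{\ell^1}\le2c_1n)\le e^{-c_1n}$ for some $c_1>0$.

Let $k_0=\lceil n^{1/4}\rceil$. The unit vectors with at most $k_0$ nonzero coordinates have a $1/n$-net of size $e^{O(k_0\log n)}$. Therefore, outside an $\cH$-measurable event of probability $O(\delta^{1/3})$, the bound on the supremum holds and all these sparse vectors satisfy $\|X'v\|_{\ell^1}\ge c_1n$.

Work outside this event, and let $v\in\mathcal K$ be a unit vector. Obtain $v'$ from $v$ by setting its $k_0$ largest coordinates to zero. If $\|v'\|\le\delta^{2/3}$, then
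\[
c_1n/2-n\delta^{1/3}\le\|X'v\|_{\ell^1}\le|w|\|v\|_{\ell^1}\le5\sqrt{nk_0}+5n\delta^{2/3},
\]
which is impossible for small $\delta_0$ and large $n$. Thus $\|v'\|>\delta^{2/3}$, while $\max_i|v'_i|\le k_0^{-1/2}\le\delta$.

Since $\xi$ is not constant, there is $c_2\in(0,1)$ with the following property: for every $v'_i\ne0$, at least one of $\Re(x_iv'_i)$ and $\Im(x_iv'_i)$ satisfies $\mathcal L(\cdot,c_2|v'_i|)\le1-c_2$. One of these two alternatives accounts for at least half of $\|v'\|^2$. The Kolmogorov--Rogozin inequality then gives, for $\cH$-measurable $v$,
\[
\P\big(|(x-we_j^*)v|\le\delta\mid\cH\big)\ll\delta/\|v'\|\le\delta^{1/3}.
\]
By the spectral theorem, $\Xi$ is a convex combination of variables $|(x-we_j^*)v|^2$, with $\cH$-measurable weights and unit vectors $v\in\mathcal K$. If $\Xi\le\delta^2/2$, the terms that are at most $\delta^2$ carry at least half of the weight. Markov's inequality proves \eqref{eq:sb}.
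\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} F. Benaych-Georges and A. Maltsev, \emph{Fluctuations of linear statistics of half-heavy-tailed random matrices}, arXiv:1410.5624.

\bibitem{Bi} P. Billingsley, \emph{Convergence of Probability Measures}, 1st ed., Wiley, 1968.

\bibitem{BCG} C. Bordenave, D. Chafa\"{\i} and D. Garc\'{\i}a-Zelada, \emph{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Related Fields 182 (2022).

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CEK} G. Cipolloni, L. Erd\H os and O. Kolupaiev, \emph{The eigenvalues of i.i.d. matrices are hyperuniform}, arXiv:2602.17628.

\bibitem{CEK2} G. Cipolloni, L. Erd\H os and O. Kolupaiev, \emph{Perimeter law for eigenvalues of complex i.i.d. matrices}, arXiv:2612.33225.

\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, \emph{Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices}, Comm. Pure Appl. Math. 76 (2023).

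\bibitem{CES2} G. Cipolloni, L. Erd\H os and D. Schr\"oder, \emph{Fluctuation around the circular law for random matrices with real entries}, Electron. J. Probab. 26 (2021).

\bibitem{ER} P. Erd\H os and A. R\'enyi, \emph{On the central limit theorem for samples from a finite population}, Publ. Math. Inst. Hungar. Acad. Sci. 4 (1959).

\bibitem{Ha} J. H\'ajek, \emph{Limiting distributions in simple random sampling from a finite population}, Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960).

\bibitem{HS} Y. Han and Z. Song, \emph{A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.

\bibitem{Ho} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963).

\bibitem{Ja} J. Jalowy, \emph{The Wasserstein distance to the circular law}, arXiv:2111.03595.

\bibitem{MR} S. Mohanty and A. Rajaraman, \emph{Eigenvalue bounds for random matrices via zerofreeness}, preprint, 2025.

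\bibitem{NV} H. Nguyen and V. Vu, \emph{Random matrices: law of the determinant}, Ann. Probab. 42 (2014).

\bibitem{OS} S. O'Rourke and A. Soshnikov, \emph{Partial linear eigenvalue statistics for Wigner and sample covariance random matrices}, arXiv:1301.0368.

\bibitem{OW} S. O'Rourke and N. Williams, \emph{Partial linear eigenvalue statistics for non-Hermitian random matrices}, arXiv:1912.08856.

\bibitem{Pe} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.

\bibitem{RS} B. Rider and J. W. Silverstein, \emph{Gaussian fluctuations for non-Hermitian random matrix ensembles}, Ann. Probab. 34 (2006).

\bibitem{RV} B. Rider and B. Vir\'ag, \emph{The noise in the circular law and the Gaussian free field}, Int. Math. Res. Not. (2007).

\bibitem{RuV} M. Rudelson and R. Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. 218 (2008).

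\bibitem{Tao} T. Tao, \emph{Topics in Random Matrix Theory}, American Mathematical Society, 2012.

\bibitem{TVcirc} T. Tao and V. Vu, \emph{Random matrices: the circular law}, Commun. Contemp. Math. 10 (2008).

\bibitem{TVESD} T. Tao and V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M. Krishnapur, Ann. Probab. 38 (2010).

\end{thebibliography}

\end{document}
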